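# Limits of Greedy Inverse Scale Space Flows: Asymptotically Sharp Restricted Isometry Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the greedy inverse scale space (GISS) method of Moeller and Zhang for exact data and matrices with unit columns. Suppose that the restricted isometry constant of order $6s$ is at most $\delta$, where $s\to\infty$, $\delta\to0$ and $\delta\ln s\to c\in[0,\infty]$. We prove that the worst case number of iterations on $s$-sparse vectors is $(1+o(1))\,s/\cos^2(\min\{c/\pi,\pi/3\})$. No fixed isometry constant guarantees fewer than $(4-o(1))s$ iterations, whereas orthogonal matching pursuit is known to need at most $\lceil2.8s\rceil$ once the constant is small. We also show that GISS recovers all $s$-sparse vectors if the restricted condition number of order $k$ is at most $(k-s)/(16s)$, and that the number 16 is optimal as $s$ and $k/s$ tend to infinity. On the matrices that make GISS fail at sparsity $s$, basis pursuit succeeds up to sparsity almost $64s$.

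## 1. Introduction

The basic task of compressed sensing is to find a vector $x$ with at most $s$ nonzero entries from the data $f=Ax$, where $A\in\mathbb R^{m\times n}$. One approach is basis pursuit,
$$\min_u\|u\|_1\qquad\text{such that }Au=f,\tag{1.1}$$
which the adaptive inverse scale space (aISS) method [2] solves exactly. Another is to build up a support greedily, as orthogonal matching pursuit (OMP) does.

Moeller and Zhang [7] combined the two. Their GISS method selects indices by the dual variable of aISS, but solves the unconstrained least squares problems of OMP. They proved that Tropp's exact recovery condition (ERC) [11] gives recovery in at most $s$ iterations, just as for OMP. In their experiments GISS needed about as many iterations as OMP and recovered almost the same vectors as (1.1).

This paper asks how much of these two observations can be turned into theorems under the restricted isometry property (RIP). Throughout, the data are exact and the method is run until the residual vanishes.

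We first consider speed. For a small isometry constant $\delta$, GISS always succeeds in $O(s)$ iterations. As $\delta\to0$ and $s\to\infty$, the worst case number of iterations per nonzero entry is asymptotically
$$\frac1{\cos^2\big(\min\{\frac{\delta\ln s}{\pi},\frac\pi3\}\big)}$$
(Theorem 4.4). The bound of $s$ iterations from [7] therefore survives, up to a factor $1+o(1)$, exactly when $\delta=o(1/\ln s)$. For small fixed $\delta$ and large $s$, GISS is strictly slower than OMP in the worst case.

We then consider recovery. For large $\kappa$ and $k/\kappa$, a restricted condition number $\kappa$ of order $k$ guarantees recovery by GISS up to sparsity about $k/(16\kappa)$ and no further (Theorem 4.6). The corresponding value for (1.1) is $4k/\kappa$. In this regime, dropping the sign constraint of aISS costs a factor of 64.

Section 2 recalls the method and earlier guarantees. Section 3 proves the upper bounds, Section 4 constructs the matching examples, and Section 5 lists what remains open.

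## 2. State of the Art

We write $a_i$ for the columns of $A$ and $\|\cdot\|$ for the Euclidean and spectral norms. Consider bounds
$$\alpha\|w\|^2\le\|Aw\|^2\le\beta\|w\|^2\qquad\text{for all $k$-sparse }w,\tag{2.1}$$
with $\alpha>0$. The restricted condition number $\kappa_k$ is the least possible ratio $\beta/\alpha$. The restricted isometry constant $\delta_k$ [4] is the least $\delta$ for which $\alpha=1-\delta$ and $\beta=1+\delta$ are admissible.

### 2.1. Orthogonal matching pursuit

T. Zhang [13] showed that an isometry constant independent of $s$ suffices for OMP if wrong indices are tolerated: $\delta_{31s}<1/3$ gives recovery in $30s$ iterations. Wang and Shim [12] reduced the count to $\lceil2.8s\rceil$ under $\delta_{\lceil3.8s\rceil}\le2\cdot10^{-5}$. We adopt their point of view and count all iterations, including those that select wrong indices.

### 2.2. The convex relaxation

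Cai and A. Zhang [3, Theorems 1.1 and 2.2] proved that, for $k\ge4s/3$, basis pursuit recovers all $s$-sparse vectors if
$$\delta_k^2<1-s/k,\tag{2.2}$$
and that this is sharp for large $s$. After the best rescaling of $A$, condition (2.2) reads
$$s<\frac{4\kappa_k\,k}{(\kappa_k+1)^2}.\tag{2.3}$$
Support recovery by the exact inverse scale space flow is studied in [8]. Pesme and Flammarion [9] showed that this flow needs $s$ steps under the RIP together with a gap condition on the entries of $x$.

### 2.3. The greedy inverse scale space method

We use Algorithm 6 of [7] with stopping threshold zero.

> **Algorithm 1 (GISS).** Start with $t_0=0$, $p(0)=0$, $I_0=\emptyset$, $r_0=f$. While $r_j\ne0$:
>
> 1. Follow $p(t)=p(t_j)+(t-t_j)A^Tr_j$ up to the first time $t_{j+1}$ at which $|p_i(t)|=1$ for some $i\notin I_j$.
> 2. Set $I_{j+1}=\{i:|p_i(t_{j+1})|=1\}$.
> 3. Let $u$ minimize $\|Au-f\|$ among the vectors supported in $I_{j+1}$, and set $r_{j+1}=f-Au$.

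Since $A^Tr_j$ vanishes on $I_j$, no index ever leaves, and $\|p(t)\|_\infty\le1$ throughout. Let $\tau_i\in(0,\infty]$ be the time at which index $i$ enters. On $[t_j,t_{j+1})$ we put $I(t)=I_j$ and $r(t)=r_j$. Then
$$p(t)=A^Tq(t),\qquad q(t)=\int_0^tr(t')\,dt'.$$

Besides the ERC guarantee, [7] gives an a-posteriori test for $\ell^1$ optimality. Lv and X. Zhang [6] analyze the method for precision matrix estimation. We know of no published RIP bounds for GISS, either upper or lower.

## 3. Analysis of the GISS Method

### 3.1. Linear bounds on the number of indices

Every iteration selects at least one index, so it suffices to count indices. We do this by estimating $\|q\|$.

**Proposition 3.1.** *Let $x$ be $s$-sparse and $f=Ax$.*

*(i) If $\kappa_k\le(k-s)/(16s)$, then GISS returns $x$ and selects at most $16\kappa_ks$ indices.*

*(ii) If $\delta_{6s}\le\delta$ with $0<\delta\le0.03$, then GISS returns $x$ and selects at most $\Gamma(\delta)s$ indices, where*
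$$\Gamma(\delta)=\frac{4(1+\delta)^2}{\big(1-\delta-\delta\sqrt{\ln(1/\delta)/2}\,\big)^2}\le5 .$$

*Proof.* In case (i) take the optimal $\alpha,\beta$ in (2.1). In case (ii) take $k=6s$, $\alpha=1-\delta$ and $\beta=1+\delta$.

Let $S$ be the support of $x$. Let $T$ be an iteration time such that $|I(t)|\le k-s$ for all $t<T$; this holds for $T=t_1$. Put
$$T_i=\min(\tau_i,T),\qquad z_i=T_ix_i,\qquad Q=\|q(T)\|^2 .$$

The residuals are projections of $f$ onto decreasing subspaces. Thus $\langle r(t'),r(t)\rangle=\|r(t)\|^2$ for $t'\le t$, which gives
$$Q=2\int_0^Tt\,\|r(t)\|^2dt .\tag{3.1}$$

For $t<T$ let $J=J(t)=S\setminus I(t)$, and let $P$ project onto the orthogonal complement of the selected columns. With $H=A_J^TPA_J$ we have
$$p_J'(t)=Hx_J,\qquad\|r(t)\|^2=\langle x_J,Hx_J\rangle .\tag{3.2}$$
Since $\langle w,Hw\rangle=\min_v\|A_Jw+A_{I(t)}v\|^2$, the spectrum of $H$ lies in $[\alpha,\beta]$. Moreover, $2\int_0^Tt\|x_{J(t)}\|^2dt=\|z\|^2$. Hence
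$$\alpha\|z\|^2\le Q\le\beta\|z\|^2.\tag{3.3}$$

In case (i), insert (3.2) into (3.1) and integrate by parts:
$$Q=2\sum_{i\in S}x_i\int_0^{T_i}\big(p_i(T_i)-p_i(t)\big)dt\le4\|z\|_1\le4\sqrt{sQ/\alpha}.$$
It follows that $\beta Q\le16\kappa_ks$.

In case (ii), let $e_i=p_i'-x_i$ on $(0,T_i)$ for $i\in S$. By (3.2),
$$\sum_{i\in S}\int_0^{T_i}t\,e_i^2\,dt\le\tfrac12\delta^2\|z\|^2.$$
Integrating $x_i=p_i'-e_i$ over $(\delta T_i,T_i)$ and using Cauchy–Schwarz gives
$$(1-\delta)|z_i|\le2+\Big(\ln\tfrac1\delta\int_0^{T_i}t\,e_i^2\,dt\Big)^{1/2}.$$
Therefore $(1-\delta)\|z\|\le2\sqrt s+\delta\sqrt{\ln(1/\delta)/2}\,\|z\|$, and (3.3) yields $\beta Q\le\Gamma(\delta)s$.

In both cases $\beta Q\le k-s$. Every $I'\subset I(T)$ with at most $k$ elements satisfies $|I'|=\|A_{I'}^Tq(T)\|^2\le\beta Q<k$. Hence $|I(T)|\le\beta Q\le k-s$, and by induction the bounds hold at every iteration. At termination $u-x$ is a $k$-sparse vector in the kernel of $A$, so $u=x$. ∎

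### 3.2. A logarithmic bound

Although $\Gamma(\delta)\to4$ as $\delta\to0$, an orthogonal matrix requires at most $s$ iterations. The next result interpolates between these two values.

Let $\Lambda_N$ be the norm, with respect to the spectral norm, of the map that replaces an $N\times N$ matrix by its lower triangular part. It is nondecreasing in $N$, and Angelos, Cowen and Narayan [1] proved that
$$\Lambda_N/\ln N\to1/\pi.\tag{3.4}$$
Differentiating a Cholesky factor, as we do below, is a standard step in perturbation theory [10]. For the logarithm in that setting see [5].

**Proposition 3.2.** *In the situation of Proposition 3.1 (ii), let*
$$\vartheta=\Lambda_{10s}\,\delta\,(1+\delta)^{1/2}(1-\delta)^{-3/2}.$$
*If $\vartheta<\pi/2$, then GISS selects at most $s/\cos^2\vartheta$ indices.*

*Proof.* We may assume $x\neq0$. Number the selected indices $1,\dots,N$ in order of entry, breaking ties arbitrarily. They contain the support of $x$, and $N\le5s$. Restrict $A$ and $x$ to these indices.

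Let $G=A^TA=LL^T$ be the Cholesky factorization, so that $A=OL^T$ where $O$ has orthonormal columns. Put $D=\operatorname{diag}(\tau_i)$. The $i$-th column of $O$ has coefficient $(L^Tx)_i$ in $r(t)$ until time $\tau_i$, and coefficient zero afterwards. The final value of $q$ is thus $ODL^Tx$, and the final value of $p$ is
$$\sigma=L\,(DL^TD^{-1})\,z\in\{\pm1\}^N,\qquad z=Dx .$$
Since $z$ is $s$-sparse,
$$\cos\angle(z,\sigma)\le\sqrt{s/N}.\tag{3.5}$$
It remains to show that this angle is at most $\vartheta$.

For $0\le\xi\le1$ let $L_\xi$ be the Cholesky factor of $\mathrm{Id}+\xi(G-\mathrm{Id})$, and put $v(\xi)=L_\xi DL_\xi^TD^{-1}z$. This path joins $z$ to $\sigma$ and avoids zero. The matrix $\Phi=L_\xi^{-1}\partial_\xi L_\xi$ is lower triangular, and
$$\Phi+\Phi^T=F:=L_\xi^{-1}(G-\mathrm{Id})L_\xi^{-T},\qquad\|F\|\le\frac\delta{1-\delta}.$$
Differentiation gives $v'=L_\xi\tilde FL_\xi^{-1}v$ with $\tilde F=\Phi+D\Phi^TD^{-1}$. Entrywise,
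$$\tilde F_{ij}=\min(1,\tau_i/\tau_j)\,F_{ij}=\int_0^1\mathbf 1[\lambda\tau_j<\tau_i]\,F_{ij}\,d\lambda .$$

Sorting the $2N$ numbers $\tau_i$ and $\lambda\tau_j$ shows that, for almost every $\lambda$, the zero-one pattern in the integrand is a submatrix of the $2N\times2N$ triangular pattern. Hence $\|\tilde F\|\le\Lambda_{2N}\|F\|$, and so $\|v'\|\le\vartheta\|v\|$. The spherical curve $v/\|v\|$ therefore has length at most $\vartheta$, and (3.5) gives the claim. ∎

## 4. Worst Case Examples

### 4.1. Prescribing a run

In both examples we design the curve $q$ together with the matrix. The following lemma confirms that GISS follows the design.

**Lemma 4.1.** *Let $V_1,\dots,V_J$ be mutually orthogonal subspaces, and let $f=\sum_jf_j$ with $f_j\in V_j$ and $f_J\neq0$. For $0<t_1<\dots<t_J$ put*
$$q(t)=\sum_j\min(t,t_j)f_j.$$
*Assign to each column a time $\tau_i\in\{t_1,\dots,t_J,\infty\}$, using every $t_j$. Suppose that*

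*(a) for every $j$, the columns with $\tau_i\le t_j$ span $V_1\oplus\dots\oplus V_j$;*

*(b) $|\langle a_i,q(t)\rangle|<1$ for $0\le t<\tau_i$, and $\langle a_i,q(\tau_i)\rangle=1$ if $\tau_i<\infty$.*

*Then GISS performs exactly $J$ iterations, and its entry times are the $\tau_i$.*

*Proof.* Suppose that the run is as claimed up to $t_j$, where $t_0=0$. By (a) the residual is $\sum_{l>j}f_l$, which vanishes only for $j=J$. For $j<J$ it equals $q'$ on $(t_j,t_{j+1})$. Hence $p=A^Tq$ on that interval, and (b) determines the next time and the next index set. ∎

### 4.2. Nearly orthogonal matrices with many iterations

The proof of Proposition 3.2 suggests what is needed: a triangular matrix that is almost orthogonal, yet turns a sparse vector into the all-ones vector. We obtain one from an imaginary power of $1-w$. The underlying fact is classical, and it also causes the growth in (3.4): on the unit disc, $\log(1-w)$ has bounded imaginary part and unbounded real part.

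Fix integers $1\le d_0<d<4d_0$, and define $\varphi\in(0,\pi/3)$ by $\cos^2\varphi=d_0/d$. In this subsection $\varepsilon>0$ is sufficiently small in terms of $d_0$ and $d$, and the constants in $O(\cdot)$ depend only on $d_0$ and $d$. Put $K=e^{\varphi/\varepsilon}$, $\gamma=1-1/K$, and
$$b(w)=(1-\gamma w)^{-\mathrm i\varepsilon}=\sum_{l\ge0}b_lw^l,\qquad P_l=b_0+\dots+b_l .$$
Then $b_0=P_0=1$ and $b(1)=e^{\mathrm i\varphi}$. Since $1-\gamma w$ has positive real part,
$$e^{-\pi\varepsilon/2}\le|b(w)|\le e^{\pi\varepsilon/2}\qquad(|w|\le1).\tag{4.1}$$

**Lemma 4.2.** *We have $\sum_{l\ge1}|b_l|\le2\varphi$ and $\sum_{l\ge1}|b_l|^2=O(\varepsilon^2)$. Uniformly in $l\ge1$,*
$$|P_l|=1+O(\varepsilon^2),\qquad|P_l-e^{\mathrm i\varphi}|\le2\varepsilon K/l,\tag{4.2}$$
$$\operatorname{Re}P_l\ge\tfrac14,\qquad\tfrac\varepsilon4\le\operatorname{Im}P_l\le\sin\varphi+O(\varepsilon).\tag{4.3}$$

*Proof.* Let $B_l=\prod_{j=1}^l(1+\mathrm i\varepsilon/j)$, so that $1\le|B_l|\le1+O(\varepsilon^2)\le2$. The binomial series gives
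$$b_l=\gamma^l(B_l-B_{l-1})=\gamma^l\,\frac{\mathrm i\varepsilon}l\,B_{l-1},\qquad|b_l|\le\frac{2\varepsilon\gamma^l}l .$$
This proves the bounds on the two sums and the second part of (4.2). Since $1-\gamma^j\le j/K$, it also gives
$$|P_l-B_l|\le2\varepsilon l/K.\tag{4.4}$$
As $\operatorname{Re}(\overline{B_{l-1}}\,b_l)=0$, we conclude that
$$\big||P_l|^2-|P_{l-1}|^2\big|\le8\varepsilon^2\gamma^l/K+|b_l|^2 .$$
Summation proves the first part of (4.2).

For $l>K$, (4.3) follows from (4.2). For $l\le K$ let $H_l=\sum_{j\le l}1/j$. The argument of $B_l$ is $\sum_{j\le l}\arctan(\varepsilon/j)$, which lies between $\pi\varepsilon H_l/4$ and $\varepsilon H_l\le\varphi+\varepsilon$. Together with (4.4), this gives the bound on the real part and the upper bound on the imaginary part.

It also gives $\operatorname{Im}B_l\ge\varepsilon H_l/2$. Since $l/H_l$ is increasing, $l/K\le H_l/H_{\lfloor K\rfloor}\le H_l/8$. Hence $\operatorname{Im}P_l\ge\varepsilon H_l/4$ by (4.4). ∎

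**Proposition 4.3.** *Let $M_0=\lceil K/\varepsilon\rceil$ and let $M>M_0$ be an integer. There are an $Md\times Md$ matrix $A$ with unit columns and*
$$\|A^TA-\mathrm{Id}\|\le\pi\varepsilon+O(\varepsilon^2),$$
*and a vector $x$ with at most $dM_0+d_0(M-M_0)$ nonzero entries, such that GISS performs $1+d(M-M_0)$ iterations on $f=Ax$.*

*Proof.* Divide the indices into consecutive blocks $\mu=0,\dots,M-1$ of length $d$. Blocks with $\mu<M_0$ are *initial* and the others are *regular*. In each block the first $d-d_0$ positions are *false* and the last $d_0$ are *true*. The vector $x$ will vanish at the false positions of the regular blocks.

*Step 1: a model matrix.* Identify the plane in $\mathbb R^d$ spanned by the normalized indicators of the true and the false positions with $\mathbb C$, sending these two vectors to $1$ and $\mathrm i$. The all-ones vector becomes $\sqrt d\,e^{\mathrm i\varphi}$.

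For $c\in\mathbb C$ let $[c]$ be the real $d\times d$ matrix that multiplies this plane by $c$ and annihilates its orthogonal complement. Let $\Pi$ project onto that complement. Put $c_\mu=e^{\mathrm i\varphi}/P_\mu$ for initial blocks and $c_\mu=1$ for regular ones. Define a block lower triangular matrix $L^\circ$ by
$$L^\circ_{\mu\mu}=[c_\mu]+\Pi,\qquad L^\circ_{\mu\nu}=[c_\mu b_{\mu-\nu}]\quad(\nu<\mu).$$
Its regular diagonal blocks are identity matrices.

The triangular Toeplitz matrices with symbols $b$ and $1/b$ are inverse to each other, and by (4.1) both have norm at most $e^{\pi\varepsilon/2}$. Since $|c_\mu|=1+O(\varepsilon^2)$, we get
$$\|L^\circ(L^\circ)^T-\mathrm{Id}\|\le\pi\varepsilon+O(\varepsilon^2).$$
By Lemma 4.2, each row of $L^\circ$ has Euclidean norm $1+O(\varepsilon^2)$ and $\ell^1$ norm $O(1)$.

Let $y^\circ$ equal $1/\cos\varphi$ at all true positions and $0$ at all false ones. Block $\mu$ of $L^\circ y^\circ$ is $\sqrt d\,c_\mu P_\mu$. By (4.2) and the choice of $M_0$, every entry of $L^\circ y^\circ$ is $1+O(\varepsilon^2)$.

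*Step 2: exact normalization.* We make two changes in each regular block. At the $l$-th false position, replace the entry $0$ of $y^\circ$ by $l\varepsilon^4$. In the row of the first true position, put $\varepsilon^2$ into the false columns of the same block. Call the new vector $y$ and the new rows $v_i$. Both $\|v_i\|$ and $\langle v_i,y\rangle$ are still $1+O(\varepsilon^2)$.

Let $w_i$ be the restriction of $y^\circ$ to the block preceding that of $i$. If $i$ lies in block 0, use block 1 instead. Then $\langle v_i,w_i\rangle=O(\varepsilon)$ and $\langle w_i,y\rangle=\|w_i\|^2=d$. Hence, for $|\theta|\le\varepsilon$,
$$\frac{\langle v_i+\theta w_i,y\rangle}{\|v_i+\theta w_i\|}=1+\theta d+O(\varepsilon^2).$$
By continuity this equals $1$ for some $\theta_i=O(\varepsilon^2)$. Let $L$ have the rows $(v_i+\theta_iw_i)/\|v_i+\theta_iw_i\|$, and put $A=L^T$. Then $A$ has unit columns and $Ly=\mathbf 1$.

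We have added a matrix with bandwidth $O(1)$ and entries $O(\varepsilon^2)$, and rescaled the rows by factors $1+O(\varepsilon^2)$. Therefore
$$\|L-L^\circ\|=O(\varepsilon^2),\qquad\max_i\sum_j|L_{ij}y_j-L^\circ_{ij}y^\circ_j|=O(\varepsilon^2).\tag{4.5}$$
This gives the bound on $A^TA$, and in particular $L$ is invertible. The initial rows of $L$ are supported in the initial columns. A regular row $i$ is supported in the columns $j\le i$, and $L_{ii}=1+O(\varepsilon^2)$.

*Step 3: the vector and the times.* We choose $x$ and the $\tau_i$ so that
$$(Ax)_i=\sum_jL_{ji}x_j=y_i/\tau_i\qquad\text{for all }i.\tag{4.6}$$
Let $\omega>0$, and go backwards through the regular indices.

- If $i$ is true, set $\tau_i=\omega\tau_{i+1}$, or $\tau_i=1$ for the last index, and solve (4.6) for $x_i$.
- If $i$ is false, set $x_i=0$ and solve (4.6) for $\tau_i$.

To see that this is well defined, let $\omega\to0$ with everything else fixed and argue by backward induction. For true $i$, all terms $\tau_ix_j$ with $j>i$ tend to zero, so $\tau_ix_i\to y_i/L_{ii}$. If $i$ is the $l$-th false position of a block with first true position $i^*$, it follows that
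$$\frac{\tau_i}{\tau_{i^*}}\to\frac{y_iL_{i^*i^*}}{L_{i^*i}\,y_{i^*}}=l\varepsilon^2\cos\varphi\in(0,1).$$
So for small $\omega$ the regular times are positive and strictly increasing.

Give all initial indices one common, smaller positive time, and solve the remaining equations (4.6) for the initial entries of $x$. The vector $x$ has the stated sparsity. Condition (a) of Lemma 4.1 holds with coordinate subspaces, and $q_j(t)=y_j\min(1,t/\tau_j)$.

*Step 4: no index enters early.* Put $p_i=\langle a_i,q\rangle$. Since $Ly=\mathbf 1$,
$$1-p_i(t)=\sum_jL_{ij}y_j\,(1-t/\tau_j)_+ .\tag{4.7}$$
This vanishes at $t=\tau_i$. We must show that it lies in $(0,2)$ for $t<\tau_i$. For initial $i$ it equals $1-t/\tau_i$.

Let $i$ lie in a regular block $\mu$, and let $t<\tau_i$. Put $m_0=1-t/\tau_i>0$. For $1\le l\le\mu$ let $m_l$ be the mean of $(1-t/\tau_j)_+$ over the true positions $j$ of block $\mu-l$, and let $m_{\mu+1}=0$. The sequence $(m_l)$ is nonincreasing with values in $[0,1]$. Summation by parts gives
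$$W:=\sum_{l=0}^\mu b_lm_l=\sum_{l=0}^\mu P_l\,(m_l-m_{l+1}).$$
By Lemma 4.2,
$$\tfrac14m_0\le\operatorname{Re}W\le1+O(\varepsilon^2),\qquad\tfrac\varepsilon4m_1\le\operatorname{Im}W\le\sin\varphi+O(\varepsilon).$$

Suppose that $i$ is true. All weights $(1-t/\tau_j)_+$ with $j\le i$ are at most $m_0$, so (4.5) and (4.7) give
$$1-p_i(t)=\frac{\operatorname{Re}W}{\cos\varphi}+O(\varepsilon^2)\,m_0 .$$
This lies in $(0,2)$ because $\cos\varphi>1/2$.

Suppose that $i$ is false. Within its own block, row $i$ has only the diagonal entry. The weights of all earlier blocks are at most $d_0m_1$, because block $\mu-1$ ends with a true position. Hence
$$1-p_i(t)=L_{ii}y_im_0+\frac{\operatorname{Im}W}{\sin\varphi}+O(\varepsilon^2)\,m_1 .$$
The first term is positive and $O(\varepsilon^4)$. The sum of the other two lies in $[0,1+O(\varepsilon)]$.

Thus (b) holds. By Lemma 4.1, GISS spends one iteration on all initial indices and one on each regular index. ∎

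The matrix above is square. To obtain an underdetermined system, take its direct sum with any wide matrix that has unit columns and obeys the required bound on $\delta_{6s}$. The new columns are orthogonal to all residuals and never enter.

For $0<\delta\le0.03$, let $\mathcal N(s,\delta)$ be the largest number of GISS iterations over all matrices with unit columns and $\delta_{6s}\le\delta$, and over all $s$-sparse $x$.

**Theorem 4.4.** *Let $s\to\infty$ and $\delta=\delta(s)\to0$ with $\delta\ln s\to c\in[0,\infty]$. Then*
$$\frac{\mathcal N(s,\delta)}s\longrightarrow\frac1{\cos^2(\min\{c/\pi,\ \pi/3\})}.$$
*Moreover, $\liminf_{s\to\infty}\mathcal N(s,\delta)/s\ge4$ for every fixed $\delta\in(0,0.03]$.*

*Proof.* By Proposition 3.1 the upper limit is at most $4$. If $c<\pi^2/3$, then $\vartheta\to c/\pi$ by (3.4), and Proposition 3.2 gives the stated upper bound.

For the lower bound with $c=0$, take the identity matrix and a vector whose nonzero entries have distinct magnitudes.

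For $c>0$, choose $d_0,d$ with $\varphi<\min\{c/\pi,\pi/3\}$, and choose $C$ with $\pi<C<c/\varphi$. Apply Proposition 4.3 with $\varepsilon=\delta/C$. For large $s$ we have $\|A^TA-\mathrm{Id}\|\le\delta$. Also
$$\frac{\ln M_0}{\ln s}\to\frac{C\varphi}c<1,$$
so $M_0=o(s)$. With $M=M_0+\lfloor(s-dM_0)/d_0\rfloor$, the vector $x$ is $s$-sparse and GISS performs $(d/d_0-o(1))s$ iterations. Since $d/d_0=1/\cos^2\varphi$ and the admissible angles are dense in $(0,\pi/3)$, the lower bound follows.

The last assertion follows from the case $c=\infty$, because $\mathcal N$ is nondecreasing in $\delta$. ∎

Monotonicity in $\delta$ and the bound of Wang and Shim from Section 2.1 now give two consequences.

**Conclusion 4.5.** *For $\delta(s)\in(0,0.03]$, we have $\mathcal N(s,\delta(s))=(1+o(1))s$ if and only if $\delta(s)\ln s\to0$. Furthermore, for every $\eta>0$ and all large $s$, there are a matrix with unit columns and an $s$-sparse vector that OMP recovers within $\lceil2.8s\rceil$ iterations, while GISS needs at least $(4-\eta)s$.*

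### 4.3. Matrices on which GISS fails

The estimate $Q\le4\|z\|_1$ in the proof of Proposition 3.1 is nearly attained if each $p_i$ waits close to the wrong end of $[-1,1]$ and crosses the interval just before $i$ enters. We now build such a run. The auxiliary symbols of Section 4.2 are no longer in use.

**Theorem 4.6.** *For every $\eta\in(0,1)$ there are $s_0$ and $C_0$ with the following property. For all integers $s\ge s_0$ and $k\ge C_0s$, there are a matrix $A$ with unit columns and*
$$\kappa_k\le\frac k{(16-\eta)s},$$
*and an $s$-sparse vector $x$ that GISS does not recover. The output of GISS has more than $k-s$ nonzero entries. For the same matrix, basis pursuit recovers every vector with at most $(64-5\eta)s$ nonzero entries.*

*Proof.* Choose $\zeta\in(0,4)$ with $\zeta^2>16-\eta$. Then choose $\lambda\in(0,1)$ and $\theta>0$ with
$$\zeta\Big(1+\frac\theta{1-\lambda}\Big)^2<(1+\lambda)^2 .\tag{4.8}$$

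*Step 1: the core.* Let $\ell$ be a large integer, and let $i,j$ range over $0,\dots,\ell$. In this proof $t_0>0$ denotes the first entry time, which is chosen below. Put
$$t_j=t_0+\lambda^{-j}-1,\qquad x_j=\zeta\lambda^j\ \ (j\ge1),\qquad x_0=1+\lambda\sum_{j\ge1}x_j .$$

We prescribe continuous, piecewise linear functions $\psi_i$ with $\psi_i(0)=0$ and $\psi_i=1$ on $[t_i,\infty)$. The function $\psi_0$ is linear on $[0,t_0]$. For $i\ge1$, the function $\psi_i$ falls linearly to $-\lambda$ on $[0,t_0]$, stays there until $t_{i-1}$, and rises linearly to $1$ on $[t_{i-1},t_i]$.

Let $\psi_{ij}$ be the slope of $\psi_i$ on $(t_{j-1},t_j)$, with $t_{-1}=0$ and $\psi_{i,\ell+1}=0$. The sums $R_j=\sum_ix_i\psi_{ij}$ are
$$R_0=\frac1{t_0},\qquad R_j=\zeta\,\frac{1+\lambda}{1-\lambda}\,\lambda^{2j}\quad(1\le j\le\ell),\qquad R_{\ell+1}=0.$$

Define the matrix $B$ by $(Bw)_j=w_j+\theta\sum_{i\ge j}w_i$, and put $c=Bx$. For $j\ge1$ we have
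$$\zeta\lambda^j\le c_j\le\zeta\lambda^j\Big(1+\frac\theta{1-\lambda}\Big),\qquad R_j-R_{j+1}\ge\zeta(1+\lambda)^2\lambda^{2j}.$$
By (4.8), $R_j-R_{j+1}>c_j^2$ for $j\ge1$. Choose $t_0$ so small that this also holds for $j=0$, and put $d_j=(R_j-R_{j+1}-c_j^2)^{1/2}$.

Take orthonormal vectors $E_0,\dots,E_\ell,F_0,\dots,F_\ell,H$, and define
$$f_j=c_jF_j+d_jE_j,\qquad a_i=\sum_{j\le i}\Big(B_{ji}F_j+\frac{\psi_{ij}-\psi_{i,j+1}-c_jB_{ji}}{d_j}\,E_j\Big).$$
By construction, $\sum_ix_ia_i=\sum_jf_j$ and $\langle a_i,f_j\rangle=\psi_{ij}-\psi_{i,j+1}$. For $q(t)=\sum_j\min(t,t_j)f_j$ this gives
$$\langle a_i,q(t)\rangle=\psi_i(t).$$

We also define
$$h_j=\frac{E_j}{d_jt_j},\qquad h=\frac1Z\Big(\sum_jF_j+\ell^{1/4}H\Big),\qquad Z=\sum_jc_jt_j.$$
Then $\langle h_j,q(t)\rangle=\min(1,t/t_j)$, while $\langle h,q(t)\rangle$ increases strictly from $0$ to $1$ on $[0,t_\ell]$.

Since $Z\ge\zeta(\ell-\frac1{1-\lambda})$, we have $\limsup_{\ell\to\infty}(\ell+1)\|h\|^2\le\zeta^{-2}$. Put $\chi=1/(\theta\sqrt\ell)$, and fix $\ell$ so large that
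$$(1+2\chi)(\ell+1)\|h\|^2<\frac1{16-\eta}.\tag{4.9}$$
The core is now fixed and depends only on $\eta$.

*Step 2: a lower estimate for the core.* We have
$$\langle Bw,w\rangle=\|w\|^2+\tfrac\theta2\Big(\|w\|^2+\big(\textstyle\sum_iw_i\big)^2\Big),$$
so $\|Bw\|\ge\|w\|$. The vector $w^\circ_j=(1+\theta)^{-(\ell-j+1)}$ satisfies $Bw^\circ=\mathbf 1$ and $\|w^\circ\|^2\le1/\theta$.

Let $P$ project onto the span of $H$ and the $F_j$, so that $Ph_j=0$. For $v=\sum_iw_ia_i+\nu Zh$ with $\nu\in\mathbb R$,
$$\|Pv\|^2=\|B(w+\nu w^\circ)\|^2+\nu^2\sqrt\ell\ \ge\ \|w+\nu w^\circ\|^2+\nu^2\sqrt\ell.$$
Since $\|w\|\le\|w+\nu w^\circ\|+|\nu|\theta^{-1/2}$, Cauchy–Schwarz gives
$$\|w\|^2\le(1+\chi)\|Pv\|^2.\tag{4.10}$$
In particular, the vectors $Pa_0,\dots,Pa_\ell,Ph$ are linearly independent.

*Step 3: the matrix.* All columns will have norm $b$, where
$$b^2=4+\max_{i,j}\{\|a_i\|^2,\|h_j\|^2,\|h\|^2\}.$$
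Dividing the matrix and the data by $b$ at the end only rescales time.

Let $M=\lfloor(s-1)/(2\ell+2)\rfloor$. Take $2M$ mutually orthogonal copies of the core, grouped into $M$ pairs. Every new vector or space introduced below is orthogonal to all earlier ones.

For each pair take a new unit vector $D$. Add $(b^2-\|a_i\|^2)^{1/2}D$ to $a_i$ in the first copy, and subtract it from $a_i$ in the second. These vectors are the *core columns*. They keep the coefficients $x_i$, so the multiples of $D$ cancel in the data.

Next take a new unit vector $X$, a number $0<\varepsilon<1/b$, and $T=2t_\ell$. Add the column $a_*=bX$ with coefficient $x_*=\varepsilon/(bT)$. The coefficient vector, again called $x$, has $2M(\ell+1)+1\le s$ nonzero entries.

All remaining columns have coefficient zero. They come from two kinds of auxiliary vectors.

- The *ordinary* ones are all copies of the $h_j$ and, for each pair, the vector $h_0+D$, with $h_0$ taken from the first copy.
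- The two *final* ones are the mean $\bar h$ of the $2M$ copies of $h$, and $h_\varepsilon=(1-\varepsilon^2)\bar h+\varepsilon X$.

Each auxiliary vector $g$ yields a group of $n_g$ columns
$$g+b_g\big(e_l-\mathbf 1/n_g\big),\qquad l=1,\dots,n_g,$$
where the $e_l$ form the standard basis of a new copy of $\mathbb R^{n_g}$. The factor $b_g$ is chosen so that these columns have norm $b$. We take $n_g=2k$ for the final groups and $n_g=n_0$ for the ordinary ones, where $n_0\ge2$ is fixed in Step 5. Then $2\le b_g^2\le2b^2$.

*Step 4: the run.* We apply Lemma 4.1 with the times $t_0<\dots<t_\ell<T$ and the following assignment.

| Time | Entering columns and groups | Subspace spanned by |
|---|---|---|
| $t_j$ | all copies of $a_i$ with $i=j$, and of $h_j$ | all copies of $E_j$ and $F_j$ |
| $t_0$, in addition | all $h_0+D$ | all $D$ |
| $t_\ell$, in addition | $\bar h$ | the sum of the copies of $H$ |
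| $T$ | $h_\varepsilon$ | $X$ |

The zero-sum subspace of each $\mathbb R^{n_g}$ is added at the time of its group. The column $a_*$ receives the time $\infty$. Condition (a) holds because the core is triangular and $B_{jj}\ne0$.

The data are the sum of all copies of $\sum_jf_j$, plus $(\varepsilon/T)X$. The resulting curve $q$ is orthogonal to all $D$ and all $\mathbb R^{n_g}$. Step 1 therefore gives (b) for everything except $h_\varepsilon$ and $a_*$. For these, and for $t\le T$,
$$\langle h_\varepsilon,q(t)\rangle=(1-\varepsilon^2)\langle\bar h,q(t)\rangle+\varepsilon^2t/T,\qquad\langle a_*,q(t)\rangle=b\varepsilon t/T<1.$$
The first expression is nonnegative and first reaches $1$ at $T$, so (b) holds.

Hence GISS stops at time $T$ with zero residual, and it has not selected $a_*$. Its output $u$ satisfies $u_*=0\ne x_*$.

*Step 5: the condition number.* We estimate $\kappa_k$ for the matrix obtained by setting $\varepsilon=0$.

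Let $w$ be $k$-sparse. Denote by $w_{\mathrm c}$, $w_*$ and $w_g$ its parts on the core columns, on $a_*$ and on the group of $g$. Let $\mu_g$ be the sum of the entries of $w_g$, and let $w_g^\perp$ be its zero-sum part. Then
$$\|w_g\|^2=\mu_g^2/n_g+\|w_g^\perp\|^2.$$
Let $\mu$ be the sum of the two final $\mu_g$. We have
$$\|Aw\|^2=\|v\|^2+b^2w_*^2+\sum_gb_g^2\|w_g^\perp\|^2,\qquad v=Aw_{\mathrm c}+\sum_{g\text{ ordinary}}\mu_gg+\mu\bar h .$$
We bound the parts of $w$ one by one.

- Applying (4.10) in every copy gives $\|w_{\mathrm c}\|^2\le(1+\chi)\|v\|^2$.
- Within a pair, the core columns, the ordinary vectors and the two copies of $h$ are linearly independent, by Step 2 and the independence of the ordinary vectors. Different pairs are orthogonal. Hence $\sum_{g\text{ ordinary}}\mu_g^2\le C_1\|v\|^2$, with $C_1$ depending only on $\eta$. Fix $n_0\ge\max(2,C_1/\chi)$, so that $\sum_{g\text{ ordinary}}\mu_g^2/n_0\le\chi\|v\|^2$.
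- In a final group, sparsity gives $\mu_g^2/n_g\le\frac12\|w_g\|^2$. Hence $\|w_g\|^2\le2\|w_g^\perp\|^2\le b_g^2\|w_g^\perp\|^2$.

Together these show that
$$\|w\|^2\le(1+2\chi)\|Aw\|^2.$$

For the upper estimate, the map $w\mapsto Aw-\mu\bar h$ is an orthogonal direct sum of $M$ identical maps, one for each pair, and three maps of norm at most $\sqrt2\,b$. Its norm is therefore at most a constant $C_2$ depending only on $\eta$. Also $|\mu|\le\sqrt k\,\|w\|$ and $\|\bar h\|^2=\|h\|^2/(2M)$. We obtain
$$\frac sk\,\kappa_k\le(1+2\chi)\Big(C_2\sqrt{\frac sk}+\|h\|\sqrt{\frac s{2M}}\Big)^2 .$$
As $s$ and $k/s$ tend to infinity, the right side tends to the left side of (4.9). So $\kappa_k<k/((16-\eta)s)$ when $s_0$ and $C_0$ are large. By continuity, this remains true for a sufficiently small $\varepsilon>0$.

*Step 6: the remaining assertions.* The nonzero kernel vector $u-x$ cannot be $k$-sparse, so $u$ has more than $k-s$ nonzero entries.

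Put $\kappa=k/((16-\eta)s)$. The right side of (2.3) is decreasing in $\kappa_k\ge1$, so it is at least
$$4(16-\eta)\,s\,\Big(\frac\kappa{\kappa+1}\Big)^2.$$
For large $C_0$ this exceeds $(64-5\eta)s$, and $k\ge\frac43\cdot64s$. The theorem of Cai and Zhang now gives the claim about basis pursuit. ∎

Since aISS converges to a solution of (1.1) [2], Proposition 3.1 (i) and Theorem 4.6 quantify the role of its sign constraint.

**Conclusion 4.7.** *Let $\kappa\to\infty$ and $k/\kappa\to\infty$. The largest $s$ such that GISS recovers all $s$-sparse vectors, for every matrix with unit columns and $\kappa_k\le\kappa$, is*
$$(1+o(1))\frac{k}{16\kappa}.$$
*On all these matrices, aISS recovers every vector of sparsity up to $(1-o(1))\,4k/\kappa$.*

## 5. Conclusions

GISS has RIP guarantees of the same order as OMP and basis pursuit, and we have determined the constants in two limits. For small isometry constants, the worst case number of iterations rises from $s$ to $4s$ along an explicit curve in $\delta\ln s$, and it saturates at $\delta\ln s=\pi^2/3$. For large restricted condition numbers, the guaranteed sparsity is asymptotically $1/64$ of the sharp value for basis pursuit.

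These are worst case statements, and they do not conflict with the experiments in [7]. Both examples use vectors whose entries differ greatly in size. The second also uses the rule that all indices reaching the boundary together enter together.

We have not determined the exact constants at a fixed condition number. The accelerated variant GISS$^\rho$ of [7] with $\rho>1$, noisy data, and vectors of bounded dynamic range are not covered by our lower bounds.
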